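# Certifying LMCleaner: A Short Proof via Secant Products and a Pointwise Gaussian Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

LMCleaner (Xu et al., 2026) removes a mini-batch from an ongoing SGD run by propagating its update for at most $K$ steps, subtracting the result, and adding Gaussian noise. Its main guarantee consists of a bound on the distance to batch-skip retraining and the resulting $(\varepsilon,\delta)$-certificate. We give a short, self-contained proof of both. The original analysis adds a linearization error to a truncation error. We observe that no request needs both estimates: the error is a difference of two matrix products, which are both small if the window is full and close to each other if it is not. The certificate then follows by integrating one inequality between three Gaussian densities. We use the original assumptions and cite no lemma or privacy theorem. The sum in the error bound improves to a maximum, and the original noise scale is certified on a larger range of $\varepsilon$.

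## 1. Introduction

Online unlearning removes the influence of data while training is still in progress. Xu et al. (2026) propose LMCleaner for this task. They show that its output is close to the model obtained by skipping the target batch (their Theorem 5.1), and deduce that the two are indistinguishable after noise is added (their Theorem 5.2).

Their proof has three layers. 1) It splits the error at the end of the truncation window and bounds the tail by a contraction lemma. 2) It bounds the other part by a Taylor remainder lemma and an error recursion. 3) It changes coordinates, invokes the Gaussian mechanism theorem on two blocks, and recombines them by composition and post-processing.

We replace the first two layers with one matrix identity and the third with one pointwise inequality. This note contributes the following.

- We prove the error bound without splitting the error. The maximum of the two original terms suffices.
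- We prove the certificate directly from the formula for the Gaussian density.
- We cover the range $0<\varepsilon<2$ of the original proof, extend it to $\varepsilon\le 2\log(6.25/\delta)$, and give a noise scale valid for every $\varepsilon>0$. An example shows that the original scale needs some restriction on $\varepsilon$.

## 2. Related Work

We know of no proof of the LMCleaner guarantee other than the original, but our ingredients have precedents. Stability of SGD through contraction is standard (Hardt et al., 2016). The closest earlier argument is that of Hara et al. (2019, Theorem 5 and Lemma 7), who introduce the untruncated estimator. Using a mean-value Hessian, they bound the estimator and the true deviation separately by products of contraction factors. Our full-window case applies their idea to products of different lengths. Qiao et al. (2025) certify unlearning with a related untruncated estimator. Hessians averaged along a segment appear in Wu et al. (2020), and inside Lemma C.6 of Xu et al., which retains only a norm bound. The telescoping identity for matrix products is textbook material.

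For Gaussian noise with general covariance, Hall et al. (2013) measure sensitivity in the Mahalanobis norm, as we do. Doikov and Koloskova (2026) use such noise for unlearning. Bun and Steinke (2016) compute the Rényi divergence between Gaussians and convert it to an $(\varepsilon,\delta)$-guarantee; see also Mironov (2017). Our density inequality is a pointwise form of that exponential-moment argument. Our noise scale also follows from their results, so we claim no new calibration. The failure of classical noise scales at large $\varepsilon$ is due to Balle and Wang (2018) and Zhao et al. (2019).

## 3. Preliminaries and Problem Definition

### 3.1. Preliminaries

Norms are Euclidean for vectors and operator norms for matrices. Fix the initialization, mini-batches and learning rates. Training follows
$$\theta^{[t+1]}=\theta^{[t]}-\eta_t\nabla\tilde L_t(\theta^{[t]}),$$
where $\tilde L_t:\mathbb R^p\to\mathbb R$ is the mini-batch objective, including any weight decay.

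At step $\tau\ge t_0+1$, a request arrives to remove the batch used at step $t_0$. Put $n:=\tau-t_0-1$ and $K^\star:=\min\{K,n\}$, where $K\ge0$ is the integer window length. Write the later updates as
$$F_j(\theta):=\theta-\eta_{t_0+1+j}\nabla\tilde L_{t_0+1+j}(\theta),\qquad 0\le j<n.$$
The actual run $x_j$ and the batch-skip run $y_j$ are
$$x_0=\theta^{[t_0+1]},\quad y_0=\theta^{[t_0]},\qquad x_{j+1}=F_j(x_j),\quad y_{j+1}=F_j(y_j).$$
Let $\mu_j:=x_j-y_j$, and let $P_j:=DF_j(x_j)$ be the Jacobian along the actual run. The LMCleaner estimate and its error are
$$\widehat\theta:=x_n-P_{K^\star-1}\cdots P_0\,\mu_0,\qquad d:=\widehat\theta-y_n. \tag{1}$$
An empty product is the identity. In the notation of Xu et al., $\widehat\theta=\widehat\theta^{[\tau]}$ and $y_n=\theta^{[\tau]}_{-S_{t_0}}$.

### 3.2. Certified Unlearning

**Definition 3.1** (Indistinguishability; cf. Guo et al., 2020). Random vectors $X,Y$ are $(\varepsilon,\delta)$-indistinguishable if
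$$\Pr[X\in W]\le e^\varepsilon\Pr[Y\in W]+\delta$$
for every measurable $W$, and the same holds with $X$ and $Y$ exchanged.

For an orthogonal projector $\Pi$, a factor $\beta\in(0,1]$ and a scale $\sigma$, the release mechanism is
$$\mathcal M(\theta):=\theta+\xi,\qquad \xi\sim\mathcal N(0,\Sigma),\qquad \Sigma:=\sigma^2\Pi+\beta^2\sigma^2(I-\Pi). \tag{2}$$
These parameters are public, meaning that they depend on neither the data nor the request.

### 3.3. Problem Definition

Suppose that the Hessians are $\rho$-Lipschitz, that $\eta_t\le\eta_{\max}$, and that the updates have contraction factor $\gamma<1$ (Assumptions A.1–A.2). Define
$$\Delta_{\rm lin}(m):=\frac{\eta_{\max}\rho}{2}\,\frac{1-\gamma^m}{1-\gamma}\,\|\mu_0\|^2,\qquad R(K):=2\gamma^K\|\mu_0\|.$$
We must prove two claims of Xu et al. The first is
$$\|d\|\le\Delta_{\rm cert}(K):=\Delta_{\rm lin}(K^\star)+R(K). \tag{3}$$
The second is that $\mathcal M(\widehat\theta)$ and $\mathcal M(y_n)$ are $(\varepsilon,\delta)$-indistinguishable if $\|(I-\Pi)d\|\le\beta\|d\|$ and
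$$\sigma=\frac{2\bar\Delta}{\varepsilon}\sqrt{2\log(2.5/\delta)}. \tag{4}$$
Here $\bar\Delta\ge\Delta_{\rm cert}(K)$ is public; they obtain it by replacing $\|\mu_0\|$ with a public upper bound. Their proof (Appendix C.6, Step 4) restricts the second claim to $0<\varepsilon<2$ and $0<\delta<1$.

## 4. Design of the Proof

### 4.1. Secant Products

The true deviation obeys an exact linear rule $\mu_{j+1}=Q_j\mu_j$, where the secant matrix $Q_j$ is the average of $DF_j$ between the two runs. The error therefore compares a product of $n$ secant matrices with a product of $K^\star$ Jacobians.

**Key Insight.** If $n\ge K$, each product contains at least $K$ contractions. Then $R(K)$ bounds the whole error, and the accuracy of linearization is irrelevant. If $n<K$, nothing has been truncated, and the products can be compared factor by factor.

### 4.2. Pointwise Gaussian Bound

**Key Insight.** The inequality in Definition 3.1 follows by integration if the densities satisfy $f_X\le e^\varepsilon f_Y+\delta g$ for some probability density $g$. When $f_X$ and $f_Y$ are translates of one Gaussian, we take $g$ to be a third translate. Checking the inequality then amounts to adding two exponents.

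## 5. Theoretical Analysis

We state the results here. Appendix A contains the assumptions and complete proofs.

### 5.1. Approximation Error Bound

**Theorem 5.1** (Deterministic approximation error). *Under Assumptions A.1–A.2, for every $\tau\ge t_0+1$,*
$$\|d\|\le\max\{\Delta_{\rm lin}(K^\star),R(K)\}\le\Delta_{\rm cert}(K).$$
*More precisely, $d=0$ if $n=0$, and*
$$\|d\|\le\begin{cases}(\gamma^n+\gamma^K)\|\mu_0\|,& n\ge K,\\[2pt] \gamma^{n-1}\Delta_{\rm lin}(n),& 1\le n\le K.\end{cases} \tag{5}$$

See Appendix A.2 for the proof.

### 5.2. Certified Unlearning

**Theorem 5.2** (Certified unlearning). *Under Assumptions A.1–A.2, let $\bar\Delta\ge\max\{\Delta_{\rm lin}(K^\star),R(K)\}$ be public, and suppose that $\|(I-\Pi)d\|\le\beta\|d\|$. For every $\varepsilon>0$ and $0<\delta<1$, the outputs $\mathcal M(\widehat\theta)$ and $\mathcal M(y_n)$ are $(\varepsilon,\delta)$-indistinguishable provided that*
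$$\sigma\ge\frac{\bar\Delta}{\varepsilon}\sqrt{2\varepsilon+4\log(1/\delta)}. \tag{6}$$
*In particular, the original scale (4) suffices whenever $\varepsilon\le2\log(6.25/\delta)$.*

Since $2\log6.25>3.6$, this contains the whole range of the original proof. See Appendix A.3 for the proof, and Appendix A.4 for the failure of (4) at large $\varepsilon$.

## 6. Comparison with Existing Proofs

Table 1 shows what becomes of each step of the original argument.

*Table 1.* **Steps of the two proofs.**

| Xu et al. (2026) | This note |
|---|---|
| Contraction and deviation decay (Lemma C.6) | Read off from the product of secant matrices |
| Split at the window's end and tail bound (Proposition C.7) | No split; the norms of the two products bound the whole error |
| Taylor remainder and error recursion (Lemmas C.5, C.8) | Unnecessary for a full window; otherwise one telescoping sum |
| Block coordinates and post-processing | Unnecessary |
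| Gaussian mechanism theorem, cited for each block | One density inequality, proved in place |
| Budget splitting and composition | Unnecessary |

One could also shorten the privacy half by citing Bun and Steinke (2016). Written out, that route whitens the noise, evaluates a Rényi integral, applies Markov's inequality to the privacy loss, and splits each event into a good and a bad part. The route of Hall et al. (2013), given for $\varepsilon\le1$, needs the law of the privacy loss, a normal tail estimate and the same split. The pointwise argument needs only the expansion of a square and the fact that a density integrates to one.

## 7. Conclusion

The LMCleaner guarantee follows from a comparison of two matrix products and a comparison of three Gaussian densities. Its two error terms belong to different cases, according to whether the window has filled when the request arrives. Treating those cases separately shortens the proof and sharpens the bound.

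## References

Balle, B. and Wang, Y.-X. Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising. ICML, 2018. arXiv:1805.06530.

Bun, M. and Steinke, T. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016. arXiv:1605.02065.

Doikov, N. and Koloskova, A. On optimization complexity of second-order certified unlearning. arXiv:2607.20192, 2026.

Guo, C., Goldstein, T., Hannun, A., and van der Maaten, L. Certified data removal from machine learning models. ICML, 2020. arXiv:1911.03030.

Hall, R., Rinaldo, A., and Wasserman, L. Differential privacy for functions and functional data. JMLR, 2013. arXiv:1203.2570.

Hara, S., Nitanda, A., and Maehara, T. Data cleansing for models trained with SGD. NeurIPS, 2019. arXiv:1906.08473.

Hardt, M., Recht, B., and Singer, Y. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.

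Mironov, I. Rényi differential privacy. CSF, 2017. arXiv:1702.07476.

Qiao, X., Zhang, M., Tang, M., and Wei, E. Hessian-free online certified unlearning. ICLR, 2025. arXiv:2404.01712.

Wu, Y., Dobriban, E., and Davidson, S. B. DeltaGrad: Rapid retraining of machine learning models. ICML, 2020. arXiv:2006.14755.

Xu, J., Wu, Z., Pan, W., Yin, J., Ge, Y.-F., Wang, H., Wang, C., and Jia, X. LMCleaner: Efficient and certified online unlearning via influence propagation truncation. ICML, PMLR 306, 2026.

Zhao, J. et al. Reviewing and improving the Gaussian mechanism for differential privacy. arXiv:1911.12060, 2019.

## A. Detailed Theoretical Analysis

### A.1. Assumptions

These are Assumptions C.2 and C.3 of Xu et al.

**Assumption A.1** (Hessian continuity). For all $t,\theta,\theta'$,
$$\|\nabla^2\tilde L_t(\theta)-\nabla^2\tilde L_t(\theta')\|\le\rho\|\theta-\theta'\|.$$

**Assumption A.2** (Contraction). For some $0<\nu\le\tilde L$ and all $t,\theta$, we have $\nu I\preceq\nabla^2\tilde L_t(\theta)\preceq\tilde LI$ and $0<\eta_t\le\eta_{\max}<2/\tilde L$. Set
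$$\gamma:=\max_t\max\{|1-\eta_t\nu|,\,|1-\eta_t\tilde L|\}<1.$$

Each $DF_j=I-\eta_t\nabla^2\tilde L_t$, with $t=t_0+1+j$, is symmetric with eigenvalues in $[1-\eta_t\tilde L,\,1-\eta_t\nu]$. Hence $\|DF_j\|\le\gamma$ everywhere. Also, $DF_j$ is $\eta_{\max}\rho$-Lipschitz. We use only these two facts.

### A.2. Proof of the Approximation Error Bound (Theorem 5.1)

*Proof.* Let $Q_j:=\int_0^1DF_j(x_j-s\mu_j)\,ds$. By the fundamental theorem of calculus, $\mu_{j+1}=F_j(x_j)-F_j(y_j)=Q_j\mu_j$. Thus (1) becomes
$$d=\big(Q_{n-1}\cdots Q_0-P_{K^\star-1}\cdots P_0\big)\mu_0, \tag{7}$$
where every $P_j$ and $Q_j$ has norm at most $\gamma$. If $n=0$, then $d=0$.

If $n\ge K$, then $K^\star=K$, and (7) gives $\|d\|\le(\gamma^n+\gamma^K)\|\mu_0\|\le R(K)$.

If $1\le n\le K$, then $K^\star=n$. Exchanging the factors in (7) one at a time gives
$$d=\sum_{j=0}^{n-1}P_{n-1}\cdots P_{j+1}\,(Q_j-P_j)\,Q_{j-1}\cdots Q_0\,\mu_0 .$$
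Since $\|Q_j-P_j\|\le\int_0^1\eta_{\max}\rho\,s\|\mu_j\|\,ds\le\tfrac12\eta_{\max}\rho\,\gamma^j\|\mu_0\|$, we obtain
$$\|d\|\le\gamma^{n-1}\,\frac{\eta_{\max}\rho}{2}\,\|\mu_0\|^2\sum_{j=0}^{n-1}\gamma^j=\gamma^{n-1}\Delta_{\rm lin}(n)\le\Delta_{\rm lin}(K^\star).\qquad\square$$

### A.3. Proof of Certified Unlearning (Theorem 5.2)

*Proof.* We may assume $d\ne0$, since otherwise the two outputs have the same law. Theorem 5.1 gives $\bar\Delta\ge\|d\|>0$, so $\Sigma$ is invertible. Define $\lambda>0$ by $\delta=e^{-\lambda\varepsilon/2}$. By (2) and (6),
$$q:=d^\top\Sigma^{-1}d=\frac{\|\Pi d\|^2}{\sigma^2}+\frac{\|(I-\Pi)d\|^2}{\beta^2\sigma^2}\le\frac{2\bar\Delta^2}{\sigma^2}\le\frac{\varepsilon}{1+\lambda}.$$

Let $\varphi(z)\propto\exp(-\tfrac12z^\top\Sigma^{-1}z)$ be the density of $\xi$, and write $u:=d^\top\Sigma^{-1}z$. Expanding the squares gives
$$\frac{e^\varepsilon\varphi(z+d)}{\varphi(z)}=\exp\Big[\varepsilon-\frac q2-u\Big],\qquad
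\frac{\delta\,\varphi(z-\lambda d)}{\varphi(z)}=\exp\Big(\lambda\Big[u-\frac{\varepsilon+\lambda q}{2}\Big]\Big).$$
The two square brackets sum to $\tfrac12\big(\varepsilon-(1+\lambda)q\big)\ge0$, so at least one ratio is at least $1$. Therefore, for every $z$,
$$\varphi(z)\le e^\varepsilon\varphi(z+d)+\delta\,\varphi(z-\lambda d). \tag{8}$$

Put $z=w-\widehat\theta$, so that $z+d=w-y_n$, and integrate (8) over $w\in W$. Since $\varphi$ has total mass one,
$$\Pr[\mathcal M(\widehat\theta)\in W]\le e^\varepsilon\Pr[\mathcal M(y_n)\in W]+\delta .$$
Exchanging $\widehat\theta$ and $y_n$ replaces $d$ by $-d$ and leaves $q$ unchanged, which gives the reverse inequality.

Finally, (4) satisfies (6) when $8\log(2.5/\delta)\ge2\varepsilon+4\log(1/\delta)$, that is, when $\varepsilon\le2\log(6.25/\delta)$. $\square$

### A.4. Necessity of a Restriction on $\varepsilon$

The following example is not used in either proof. It realizes within LMCleaner the large-$\varepsilon$ failure noted in Section 2.

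Take $p=1$, $t_0=0$, $\theta^{[0]}=0$, $\eta_t=\tfrac12$ and $n>K$, with
$$\tilde L_0(\theta)=\tfrac12(\theta-2)^2,\qquad \tilde L_t(\theta)=\tfrac12\theta^2\quad(1\le t<n),\qquad \tilde L_n(\theta)=\tfrac32\theta^2 .$$
The assumptions hold with $\nu=1$, $\tilde L=3$, $\rho=0$ and $\gamma=\tfrac12$. Here $\mu_0=1$, $y_n=0$ and $d=-(2^{-n}+2^{-K})$, so the first bound in (5) is attained.

Take $\Pi=1$, $\beta=1$ and $\bar\Delta=2\ge\Delta_{\rm cert}(K)$, and fix $\delta\in(0,1)$. Then (4) reads $\sigma=c/\varepsilon$, with $c>0$ independent of $\varepsilon$. Choose $b$ such that $a:=\Pr[|\mathcal N(0,1)|\le b]>\delta$, and let $W=[-b\sigma,b\sigma]$. Then $\Pr[\mathcal M(y_n)\in W]=a$ for every $\varepsilon$. For $\varepsilon\ge bc/|d|$, bounding the density on $W$ gives
$$e^\varepsilon\Pr[\mathcal M(\widehat\theta)\in W]\le b\exp\Big(\varepsilon-\tfrac12\big(|d|\varepsilon/c-b\big)^2\Big),$$
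which tends to $0$ as $\varepsilon\to\infty$. Indistinguishability thus fails for all large $\varepsilon$. A restriction on $\varepsilon$, which Xu et al. impose inside their proof, must be part of any theorem that uses (4).

## B. Limitations and Future Work

First, our theorems share the scope of the original ones. They require strongly convex mini-batch objectives and compare against noisy batch-skip retraining. Subspace concentration remains a hypothesis, although it is automatic for $\beta=1$.

Second, Xu et al. give separate extensions to propagation-only regularization, deferred re-learning and multiple epochs. We do not reprove those error bounds. Appendix A.3 does supply their privacy step, because it uses only $\|d\|\le\bar\Delta$ and $\|(I-\Pi)d\|\le\beta\|d\|$.

Third, Appendix A.2 gives $\|x_n-y_n\|\le\gamma^n\|\mu_0\|$. Once the window is full, the uncorrected model therefore already satisfies the bound (3). Explaining the empirical benefit of the correction in that regime requires an analysis beyond uniform contraction.
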